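\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Wa}{\mathsf W_2}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Mass Lumping for Fractional Elliptic Equations Driven by L\'evy White Noise: Sharp Rates and Optimality among Independent Expansions}
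\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the SPDE approach, non-Gaussian Mat\'ern-type fields are made computable by mass lumping, which replaces the finite element load by independent nodal variables. This step preserves the convergence order of the covariance function. We determine its effect on the law of the field, in the 2-Wasserstein distance over $L^2$. The setting is that of linear elements on quasi-uniform meshes of a convex polytope in dimension $d\le3$, with coefficients that are smooth on some ball and L\'evy noise of finite variance. If the smoothness of the field satisfies $1\le\nu<2+d/2$, lumping retains the finite element rate if and only if the noise is Gaussian. For noises of tempered stable type with index $\gamma\in(0,2)$, such as normal inverse Gaussian noise, the error has exact order $h^{(d+\gamma\nu)/(d+\gamma)}$ when $1<\nu<2+d/\gamma$. For $\nu\ge2$, the upper bound assumes additional elliptic regularity. In this range, no expansion with as many independent coefficients converges faster, whatever its basis functions and coefficient distributions.
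\end{abstract}

\section{Introduction and Notation}

\subsection{Introduction}

The stochastic partial differential equation (SPDE) approach \cite{LRL} specifies a random field on $\cD\subset\R^d$ through
\begin{equation}\label{spde}
L^\beta u=\cW,\qquad L=-\operatorname{div}(\boldsymbol H\nabla)+\kappa^2 .
\end{equation}
Gaussian white noise $\cW$ gives a Whittle--Mat\'ern field of smoothness $\nu=2\beta-d/2$. Taking $\cW$ to be a L\'evy white noise keeps the covariance function and allows skewness, heavy tails and localized peaks \cite{B14,WB,BW}. The usual choices are normal inverse Gaussian (NIG) and generalized asymmetric Laplace (GAL) noise, and both are available in software \cite{BJSW}.

Computations use a finite element space with hat functions $\varphi_z$. The entries $\cW(\varphi_z)$ of the exact load vector are dependent, and their joint law is inconvenient for non-Gaussian noise. They are therefore replaced by independent variables $W_z$, where $W_z$ is distributed as the noise in a set of volume $\int\varphi_z$. The nodal values of the field become
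\begin{equation}\label{matrix}
\mathbf u=(\widetilde{\mathbf C}^{-1}\mathbf K)^{-\beta}\,\widetilde{\mathbf C}^{-1}\mathbf W ,
\end{equation}
where $\widetilde{\mathbf C}$ is the lumped mass matrix and $\mathbf K$ is the matrix of the bilinear form of $L$. The inference methods for these models rely on the independence of the $W_z$.

Almeida-Sousa, Bolin and Simas \cite{ABS} recently showed that the covariance function of \eqref{matrix} converges with the Galerkin order $\min\{4\beta-d/2,2\}$. When Bolin introduced the non-Gaussian scheme, he noted that the effect of lumping needed further study and expected it to be similar to the Gaussian case \cite[Section~4.1.2]{B14}. Covariance estimates cannot settle this, because all noises with the same variance give the same covariance.

We answer the question for the law of the field. The error is measured in the Wasserstein distance $\Wa$ over $L^2(\cD)$, which is the strong error under the best possible coupling. We work on a convex polytope with $d\le3$, with quasi-uniform meshes, noise of finite variance, and coefficients that are smooth on some ball.

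Our first main result is that lumping reduces the rate. With the exact load, the order is $\min\{\nu,2\}$ for every noise, and Gaussian noise keeps this order after lumping. For $1\le\nu<2+d/2$, every other L\'evy noise converges more slowly. If the jumps have index $\gamma>0$ in the sense of Definition~\ref{def:index}, then
\begin{equation}\label{rate}
\Wa(u,u_h)\asymp h^{(d+\gamma\nu)/(d+\gamma)},\qquad 1<\nu<2+d/\gamma .
\end{equation}
When $\nu\ge2$, the upper bound requires a regularity assumption that holds, for example, on boxes with constant $\kappa$ and $\boldsymbol H=I$.

Our second main result is that this loss is caused by independence itself. The lower bound in \eqref{rate} holds for every expansion $g_0+\sum_{k\le N}\xi_kg_k$ with $N\asymp h^{-d}$, independent $\xi_k$ of arbitrary laws, and arbitrary functions $g_k$. For Gaussian fields, the best such expansion is the Karhunen--Lo\`eve expansion. In the setting of \eqref{rate}, the mass-lumped finite element method takes its place, up to a constant factor.

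The exponent has a simple heuristic explanation. Lumping moves each jump of the noise by about $h$, which changes its rescaled first moment in a cube of side $\ell$ by $h/\ell$. The other jumps in that cube typically contribute $\ell^{d/\gamma}$. They can hide the displacement at scales $\ell\ge h^{\gamma/(d+\gamma)}$, and the part that remains visible has norm $h\ell^{\nu-1}$.

Strong rates for the Gaussian Galerkin method are given in \cite{BKK,CK}, and the lumped Gaussian method is studied numerically on metric graphs in \cite{KMS}. Strong estimates with an exact load pass to L\'evy noise by isometry, as observed for evolution equations in \cite{KLS}. Step function approximations of infinitely divisible fields are analyzed under a fixed coupling in \cite{KSS}. Karhunen--Lo\`eve expansions of L\'evy processes have dependent coefficients \cite{Hack}, and the $n$-term approximations in \cite{FUW} select their terms from the sample path. We know of no earlier sharp rate for the non-Gaussian scheme \eqref{matrix}, and of no lower bound beyond the rank bound for general independent expansions of these fields.

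The upper bound builds on two known ideas. Better couplings can improve on strong rates, as shown for stochastic differential equations in \cite{AJK,Davie}. Gaussian smoothing turns matching moments into smaller Wasserstein distances \cite{CNW}; see also \cite{Autran} for mean-preserving rounding of L\'evy laws on the line. The lower bound uses a stopping argument of Hoffmann-J{\o}rgensen type \cite[Chapter~6]{LT}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} contains the discretizations and the main results. Examples follow in Section~\ref{sec:examples}, proofs in Section~\ref{sec:proofs}, and a discussion in Section~\ref{sec:discussion}.

\subsection{Notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cD)$, and $\|\cdot\|_{\HS}$ for Hilbert--Schmidt norms. For a random vector $X$, we put $\|X\|_{(p)}=(\E\|X\|^p)^{1/p}$. The distance $\Wa(X,Y)$ is the infimum of $\|X'-Y'\|_{(2)}$ over all couplings $(X',Y')$ of the laws of $X$ and $Y$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $\cD$, $L$, $\beta$, the noise and the family of discretizations, but not on $h$ or $N$. The mesh width $h$ is always sufficiently small. The variable $\ell$ ranges over the dyadic numbers $2^{-j}$, $j\ge0$.

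\section{Model description}\label{sec:model}

Assumptions~\ref{ass:op} and~\ref{ass:noise} are in force throughout.

\begin{assumption}[Domain and operator]\label{ass:op}
The domain $\cD\subset\R^d$, $d\le3$, is a bounded open convex polytope. The operator $L$ carries homogeneous Dirichlet or Neumann conditions. The matrix $\boldsymbol H$ is symmetric, Lipschitz and uniformly elliptic, and $\kappa$ is bounded and bounded away from zero. Both are $C^\infty$ on some open ball $\mathcal O\subset\cD$. Finally, $\nu=2\beta-d/2>0$.
\end{assumption}

Let $a_L$ be the bilinear form of $L$, and let $(\lambda_j,e_j)$ be its orthonormal eigenpairs. Then $\lambda_j\asymp j^{2/d}$, and convexity gives $\|L^{-1}f\|_{H^2}\lesssim\|f\|$ \cite[Section~3.2]{Gris}.

\begin{assumption}[Noise]\label{ass:noise}
The noise has characteristic exponent
\[
\psi(\theta)=-\tfrac12\sigma^2\theta^2+\int(e^{i\theta r}-1-i\theta r)\,\pi(dr),\qquad \sigma^2+\int r^2\,\pi(dr)=1,
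\]
where $\pi$ is a measure on $\R\setminus\{0\}$.
\end{assumption}

A \emph{$\psi$-noise with control measure $\mu$} is a linear family $\cW(f)=\int f\,d\cW$, $f\in L^2(\mu)$, with $\E e^{i\cW(f)}=\exp\int\psi(f)\,d\mu$; see \cite{RR}. It is centered and independent on disjoint sets, and
\begin{equation}\label{moments}
\E\cW(f)^2=\int f^2d\mu,\qquad \E\cW(f)^4=3\Big(\int f^2d\mu\Big)^2+\int r^4\pi(dr)\int f^4d\mu .
\end{equation}
In \eqref{spde}, the control is Lebesgue measure. The solution is the $L^2(\cD)$-valued integral
\[
u=\int_\cD G(x)\,\cW(dx),\qquad G(x)=\sum_j\lambda_j^{-\beta}e_j(x)\,e_j\in L^2(\cD).
\]
It is Gaussian exactly when $\pi=0$. The next two conditions are used only where stated.

\begin{definition}[Index]\label{def:index}
Let $\pi\ne0$ and $\int r^4\pi(dr)<\infty$. The noise has \emph{index $2$} if $\sigma>0$. It has \emph{index $\gamma\in[0,2)$} if $\sigma=0$ and $\pi$ has a density such that, for some $c,C>0$,
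\[
\frac{d\pi}{dr}\ge c|r|^{-1-\gamma}e^{-Cr^2}\quad(r\neq0),\qquad \frac{d\pi}{dr}\le C|r|^{-1-\gamma}\quad(0<|r|\le1).
\]
\end{definition}

For $\gamma<2$, this $\gamma$ is the Blumenthal--Getoor index.

\begin{assumption}[Regularity]\label{ass:reg}
There is an integer $m\ge2$ with $m>\nu$ such that $\|e_j\|_{H^m}\lesssim\lambda_j^{m/2}$ for all $j$.
\end{assumption}

This is automatic for $\nu<2$. It holds for every $\nu$ on an interval with coefficients that are smooth up to the boundary, and on a box with constant $\kappa$ and constant diagonal $\boldsymbol H$.

\section{Discretization Methods for the Law of the Field}\label{sec:results}

\subsection{Discretization with the exact load}

Consider a shape-regular, quasi-uniform family of simplicial meshes of width $h$. Each mesh has $N_h\asymp h^{-d}$ vertices $z$, with hat functions $\varphi_z$ and nodal interpolant $\mathcal I_h$. Let $V_h$ be the continuous piecewise linear functions, vanishing on $\partial\cD$ in the Dirichlet case. Put
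\[
\mu_h=\sum_z(\varphi_z,1)\,\delta_z,\qquad \langle\phi,\chi\rangle_h=\int\phi\chi\,d\mu_h .
\]
On $V_h$, the lumped inner product $\langle\cdot,\cdot\rangle_h$ is uniformly equivalent to $(\cdot,\cdot)$. Let $a_h$ be a symmetric form on $V_h$ that is admissible in the sense of \cite{ABS}, for instance $a_L$ itself. Together with the standard bound for lumping \cite[Chapter~15]{Thomee}, admissibility means that
\begin{equation}\label{adm}
|a_h(\phi,\chi)-a_L(\phi,\chi)|+|\langle\phi,\chi\rangle_h-(\phi,\chi)|\lesssim h^2\|\phi\|_{H^1}\|\chi\|_{H^1},\qquad \phi,\chi\in V_h .
\end{equation}
Define $L_h$ by $\langle L_h\phi,\chi\rangle_h=a_h(\phi,\chi)$, and let $(\lambda_{k,h},e_{k,h})$ be its $\langle\cdot,\cdot\rangle_h$-orthonormal eigenpairs. Set $G_h(x)=\sum_k\lambda_{k,h}^{-\beta}e_{k,h}(x)\,e_{k,h}$. The approximations with exact and with lumped load are
\[
\widetilde u_h=\int G_h\,d\cW=\sum_zG_h(z)\,\cW(\varphi_z),\qquad u_h=\sum_zG_h(z)\,W_z .
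\]
Here the $W_z$ are independent, with $\E e^{i\theta W_z}=\exp\{(\varphi_z,1)\psi(\theta)\}$. The nodal vector of $u_h$ is \eqref{matrix}, and its covariance function is the one analyzed in \cite{ABS}. The benchmark rate is
\[
\eps_h=h^{\min\{\nu,2\}}\quad(\nu\ne2),\qquad \eps_h=h^2|\log h|^{1/2}\quad(\nu=2).
\]

\begin{theorem}\label{thm:bench}
Every $V_h$-valued random field $v$ satisfies $\Wa(u,v)\gtrsim\eps_h$. For every noise, $\Wa(u,\widetilde u_h)\asymp\eps_h$. If the noise is Gaussian, then also $\Wa(u,u_h)\asymp\eps_h$.
\end{theorem}

\subsection{Discretization with the lumped load}

Our first main result gives the error of the lumped scheme when the noise has jumps.

\begin{theorem}\label{thm:main}
Let $\pi\neq0$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu<1$, then $\Wa(u,u_h)\asymp h^\nu$. If $\nu=1$, then $\Wa(u,u_h)\asymp h|\log h|^{1/2}$.
\item If $\nu>1$, then $h^{(d+2\nu)/(d+2)}\lesssim\Wa(u,u_h)\lesssim h$. For compound Poisson noise, that is, $\sigma=0$ and $\pi$ finite, $\Wa(u,u_h)\asymp h$.
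\item Let $\nu>1$, let the noise have index $\gamma$, and let Assumption~\ref{ass:reg} hold. Then
\[
\Wa(u,u_h)\asymp
\begin{cases}
h\,|\log h|^{-(\nu-1)/d}, & \gamma=0,\\
h^{(d+\gamma\nu)/(d+\gamma)}, & \gamma>0,\ \nu<2+d/\gamma,\\
h^2, & \gamma>0,\ \nu>2+d/\gamma .
\end{cases}
\]
If $\gamma>0$ and $\nu=2+d/\gamma$, then $h^2\lesssim\Wa(u,u_h)\lesssim h^2|\log h|$.
\end{enumerate}
\end{theorem}

We have $(d+2\nu)/(d+2)<\min\{\nu,2\}$ for $1<\nu<2+d/2$. Theorems~\ref{thm:bench} and~\ref{thm:main} therefore characterize Gaussian noise.

\begin{corollary}
Let $1\le\nu<2+d/2$. Then $\Wa(u,u_h)\lesssim\eps_h$ if and only if the noise is Gaussian.
\end{corollary}

\subsection{Expansions with independent coefficients}

Define the best error attainable with $N$ independent coefficients by
\[
\mathfrak d_N(u)=\inf\Wa\Big(u,\ g_0+\sum_{k=1}^N\xi_kg_k\Big).
\]
The infimum is over all deterministic $g_0,\dots,g_N\in L^2(\cD)$ and all independent real random variables $\xi_1,\dots,\xi_N$. The size of the small fluctuations of the noise is described by a function of Pruitt's type \cite{Pruitt},
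\[
\Psi(t)=\frac{\sigma^2}{t^2}+\int\min\Big\{1,\frac{r^2}{t^2}\Big\}\,\pi(dr),\qquad t>0 .
\]

\begin{theorem}\label{thm:lower}
Let $\pi\ne0$. There is a constant $c_0>0$ such that, for all $N\ge1$ and with $h=N^{-1/d}$,
\[
\mathfrak d_N(u)^2\gtrsim h^2\sum_{\ell\in\mathcal L_N}\ell^{2\nu-2},\qquad \mathcal L_N=\{\ell\ge h:\ \ell^d\,\Psi(h/\ell)\le c_0\}.
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $\pi\ne0$. Then $\Wa(u,u_h)\asymp\mathfrak d_{N_h}(u)$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\nu\le1$;
\item the noise is compound Poisson;
\item the noise has index $\gamma$, $\gamma(\nu-2)<d$, and Assumption~\ref{ass:reg} holds.
\end{enumerate}
\end{corollary}

For comparison, the truncated Karhunen--Lo\`eve expansion of $u$ has error of order $N^{-\nu/d}$ for every noise. Its coefficients are uncorrelated, but in general dependent.

\section{Examples and Applications}\label{sec:examples}

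The L\'evy densities of NIG and GAL noise are proportional to $e^{br}K_1(a|r|)/|r|$ and $e^{br-a|r|}/|r|$, where $|b|<a$ and $K_1$ is the modified Bessel function. Their indices are $1$ and $0$. Two-sided tempered stable noise has index equal to its stability parameter. The following table gives the exact order of $\Wa(u,u_h)$ for $L=\kappa^2-\Delta$, with constant $\kappa$, on an interval or a rectangle.

\begin{center}
\begin{tabular}{lccc}
\toprule
Noise & $d=1,\ \beta=1$ & $d=2,\ \beta=1$ & $d=2,\ \beta=2$\\
\midrule
Gaussian & $h^{3/2}$ & $h$ & $h^2$\\
NIG & $h^{5/4}$ & $h|\log h|^{1/2}$ & $h^{5/3}$\\
GAL & $h|\log h|^{-1/2}$ & $h|\log h|^{1/2}$ & $h|\log h|^{-1}$\\
Compound Poisson & $h$ & $h|\log h|^{1/2}$ & $h$\\
\bottomrule
\end{tabular}
\end{center}

In the standard planar model, $\beta=1$, only a logarithmic factor is lost. For $\beta=2$, accuracy $\epsilon$ requires of order $\epsilon^{-1}$ nodes with Gaussian noise and $\epsilon^{-6/5}$ with NIG noise. With GAL noise it requires $\epsilon^{-2}$ nodes, up to logarithms.

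The results also apply to the model $L^\beta(\tau u)=\cW$ of \cite{ABS}, with $\tau$ bounded above and away from zero. Multiplication by $\tau^{-1}$ is an isomorphism of $L^2(\cD)$ that maps independent expansions to independent expansions. Hence the rates hold for $\tau^{-1}u_h$. Theorem~\ref{thm:lower} also covers every scheme that applies a linear map to independent nodal loads. This includes nodal interpolation of $\tau^{-1}$ and rational approximations of $L_h^{-\beta}$.

\section{Collected proofs}\label{sec:proofs}

We use three elementary properties of $\Wa$, each obtained by combining couplings. Adding the same independent term to both arguments does not increase $\Wa$. The square $\Wa^2$ is subadditive over sums of independent centered terms. Finally, $\Wa^2$ is at most the expectation of $\Wa^2$ between the conditional laws given a common random variable.

\subsection{The benchmark rate}

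The first bound below is a version of the main estimate of \cite{ABS}, with $\beta/2$ in place of $\beta$. We need it for all $\nu>0$ and without loss in the exponent. The proof adapts the double eigenfunction expansion used there.

\begin{lemma}\label{lem:kernel}
We have $\|G-G_h\|_{L^2(\cD\times\cD)}\lesssim\eps_h$. If $\pi=0$, then $\Wa(u,u_h)\lesssim\eps_h$.
\end{lemma}

\begin{proof}
Give $V_h$ the inner product $a_h$, and let $\iota$ be its inclusion into $L^2(\cD)$. Then $S_h=\iota\iota^*$ is the finite element solution operator. The Aubin--Nitsche estimate and \eqref{adm} give $\|L^{-1}-S_h\|\lesssim h^2$.

The operators $X=\iota^*\iota$ and $Y=L_h^{-1}$ satisfy $a_h(X\phi,\chi)=(\phi,\chi)$ and $a_h(Y\phi,\chi)=\langle\phi,\chi\rangle_h$. So they are self-adjoint, $\|X-Y\|\lesssim h^2$, and $\|\phi\|=\|X^{1/2}\phi\|_{a_h}\asymp\|Y^{1/2}\phi\|_{a_h}$. By the inverse inequality and the min-max principle, their eigenvalues satisfy
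\begin{equation}\label{eig}
h^2\lesssim x_k,y_k\lesssim k^{-2/d}.
\end{equation}
In particular, each of $L^{-1}$, $X$ and $Y$ has $O(t^{-d/2})$ eigenvalues in $(t/2,t]$. The kernels $G$ and $G_h$ belong to $L^{-\beta}$ and $\iota Y^{\beta-1}\iota^*$, and $S_h^\beta=\iota X^{\beta-1}\iota^*$.

Let $t_j=1/\lambda_j$, and let $(s_k,f_k)$ be a complete orthonormal eigensystem of $S_h$. Then
\[
\|L^{-\beta}-S_h^\beta\|_{\HS}^2=\sum_{j,k}(t_j^\beta-s_k^\beta)^2(e_j,f_k)^2,\qquad (t_j-s_k)(e_j,f_k)=((L^{-1}-S_h)e_j,f_k).
\]
For $0\le s\le t$, we have $t^\beta-s^\beta\lesssim t^{\beta-1}(t-s)$. For fixed $j$, the terms with $s_k\le t_j$ therefore sum to at most $Ct_j^{2\beta-2}\min\{t_j^2,h^4\}$. The other terms are treated in the same way with $k$ fixed. Hence
\[
\|L^{-\beta}-S_h^\beta\|_{\HS}^2\lesssim\sum_{t\lesssim1\text{ dyadic}}t^{\nu-2}\min\{t^2,h^4\}\lesssim\eps_h^2 .
\]

Next, for $x,y>0$,
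\[
\sqrt{xy}\,|x^{\beta-1}-y^{\beta-1}|+\sqrt x\,|x^{\beta-1/2}-y^{\beta-1/2}|\lesssim(x^{\beta-1}+y^{\beta-1})\,|x-y| .
\]
This follows from the mean value theorem if $x/y\in[1/2,2]$, and from $\max\{x,y\}\le2|x-y|$ otherwise. Taking matrix entries between the eigenbases of $X$ and $Y$, we get
\begin{align*}
&\|X^{1/2}(X^{\beta-1}-Y^{\beta-1})Y^{1/2}\|_{\HS}^2+\|X^{1/2}(X^{\beta-1/2}-Y^{\beta-1/2})\|_{\HS}^2\\
&\qquad\lesssim\|X-Y\|^2\sum_k(x_k^{2\beta-2}+y_k^{2\beta-2})\lesssim h^4\sum_{h^2\lesssim t\lesssim1\text{ dyadic}}t^{\nu-2}\lesssim\eps_h^2 .
\end{align*}
The first term on the left is comparable to $\|\iota(X^{\beta-1}-Y^{\beta-1})\iota^*\|_{\HS}^2$, which proves the first claim.

If $\pi=0$, let $\zeta$ be standard Gaussian in $(V_h,a_h)$. Comparing covariances shows that $S_h^\beta\cW$ and $u_h$ have the laws of $\iota X^{\beta-1/2}\zeta$ and $\iota Y^{\beta-1/2}\zeta$. The second term on the left is the mean squared distance between these fields. Since $\|u-S_h^\beta\cW\|_{(2)}=\|L^{-\beta}-S_h^\beta\|_{\HS}$, the second claim follows.
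\end{proof}

For the lower bounds, fix a closed cube $Q_0\subset\mathcal O$ of dyadic side length $\ell_0$. For $\ell\le\ell_0$, divide it into cubes $Q$ of side $\ell$ with centers $x_Q$. For $F\in C_c^\infty((-\frac12,\frac12)^d)$, write $F_Q(x)=F((x-x_Q)/\ell)$. Fix such a function $b$ with $0\le b\le1$ and $b=1$ on $[-\frac14,\frac14]^d$. The set of $x$ with $(x-x_Q)/\ell\in[-\frac14,\frac14]^d$ is called the \emph{core} of $Q$.

\begin{lemma}\label{lem:bessel}
For fixed $F$ and all $w\in L^2(\cD)$, we have $\sum_{\ell\le\ell_0}\ell^{2\nu}\sum_Q(w,L^\beta F_Q)^2\lesssim\|w\|^2$.
\end{lemma}

\begin{proof}
Let $g_\ell=\ell^\nu\sum_Qc_QF_Q$ and $n_\ell^2=\sum_Qc_Q^2$, with sums over the cubes of side $\ell$. The supports are disjoint, and the coefficients of $L$ are smooth near $Q_0$. Thus $\|L^kg_\ell\|\lesssim\ell^{2\beta-2k}n_\ell$ for integers $k\ge0$, and by interpolation for real $k\ge0$. For $\ell'\le\ell$, this gives
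\[
|(L^\beta g_\ell,L^\beta g_{\ell'})|\le\|L^{2\beta}g_\ell\|\,\|g_{\ell'}\|\lesssim(\ell'/\ell)^{2\beta}n_\ell n_{\ell'} .
\]
Hence $\|\sum_\ell L^\beta g_\ell\|^2\lesssim\sum_\ell n_\ell^2$. The claim is the dual inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
The upper bounds follow from Lemma~\ref{lem:kernel}, since $\|u-\widetilde u_h\|_{(2)}=\|G-G_h\|_{L^2(\cD\times\cD)}$. For the lower bound, let $\Pi_h$ be the orthogonal projection onto $V_h$, and take $F(y)=b(y)y_1^2$. By Lemma~\ref{lem:bessel},
\[
\Wa(u,v)^2\ge\|(I-\Pi_h)L^{-\beta}\|_{\HS}^2\gtrsim\sum_{\ell\le\ell_0}\ell^{2\nu}\sum_Q\|(I-\Pi_h)F_Q\|^2 .
\]
If $\ell\ge Ch$, the simplices inside the core of $Q$ have total volume $\gtrsim\ell^d$. On each of them, the quadratic $F_Q$ has mean squared distance $\gtrsim(h/\ell)^4$ from the affine functions. So the right-hand side is $\gtrsim h^4\sum_{Ch\le\ell\le\ell_0}\ell^{2\nu-4}\asymp\eps_h^2$.
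\end{proof}

\subsection{The lower bound for independent expansions}

Let $X_1,\dots,X_N$ be independent symmetric random vectors, with partial sums $S_k$ and total sum $S$. L\'evy's inequality \cite[Proposition~2.3]{LT} states that $\bP(\max_k|S_k|>x)\le2\bP(|S|>x)$. After reordering, the same bound holds for the sum over any fixed set of indices. The next lemma says that a large value of a concentrated sum usually comes from one term.

\begin{lemma}\label{lem:single}
For $0<s\le R$,
\[
\bP\big(|S|>2R,\ \min_k|S-X_k|>2s\big)\le8\,\bP(|S|>R)\,\bP(|S|>s).
\]
\end{lemma}

\begin{proof}
On this event, there is a first index $\tau$ with $|S_\tau|>s$. As $|S_{\tau-1}|\le s$, we have $|S-S_\tau|>s$. Moreover, $|S_\tau|>R$ or $|S-S_\tau|>R$. The event is therefore contained in
\[
\{|S_\tau|>R,\ |S-S_\tau|>s\}\cup\{\tau\le N,\ |S-S_\tau|>R\}.
\]
Split according to $\tau=k$, and use that $S-S_k$ is independent of $X_1,\dots,X_k$. Two applications of L\'evy's inequality bound the probability of each set by $4\,\bP(|S|>R)\bP(|S|>s)$.
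\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: local moments.} Let $v=g_0+\sum_k\xi_kg_k$, where we may assume $\E\|v\|^2<\infty$. Subtract independent copies from $u$ and $v$. This at most doubles $\Wa(u,v)$, removes $g_0$, and replaces $\Psi$ by $2\Psi$. We may thus assume that $g_0=0$, that the $\xi_k$ are symmetric, and that the noise is symmetric with variance $2$. Fix $r_0>0$ with $\pi(|r|\ge r_0)>0$.

In this proof, $C$ and $c_*$ depend only on $d$ and the noise. We will choose, in this order, the volume $|Q_0|$ and positive numbers $\delta,p,c_0,c_1$ small, independently of $N$ and $v$. In particular, $\delta\le\min\{1,r_0/100\}$.

Let $\ell\in\mathcal L_N$ and $s=\delta h/\ell$. Since $\Psi(h/\ell)\ge\Psi(1)>0$, we have $\ell\le\ell_0$ if $c_0$ is small. Take $F(y)=b(y)(1,y)\in\R^{1+d}$, so that $|F|\le2$. For the cubes $Q$ of side $\ell$, define
\[
M_Q=(u,L^\beta F_Q)=\cW(F_Q),\qquad M_Q'=(v,L^\beta F_Q)=\sum_kX_{k,Q},\qquad X_{k,Q}=\xi_k\,(g_k,L^\beta F_Q).
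\]
We claim that every coupling of $u$ and $v$ satisfies
\begin{equation}\label{claim}
\sum_Q\E|M_Q-M_Q'|^2\ge c_1h^2/\ell^2 .
\end{equation}
The theorem follows by summing \eqref{claim} over $\ell\in\mathcal L_N$ with weights $\ell^{2\nu}$ and applying Lemma~\ref{lem:bessel} to $w=u-v$.

Suppose that \eqref{claim} fails. Remove the jumps larger than $s$ in absolute value, and apply Chebyshev's inequality to the rest, which is centered by symmetry. This gives
\begin{equation}\label{small}
\bP(|M_Q|>s)\le C\ell^d\Psi(s)\le C\delta^{-2}c_0\le p .
\end{equation}
The same bound holds after any symmetric set of jumps has been removed from the noise. For small $c_1$, the failure of \eqref{claim} then yields
\begin{equation}\label{prime}
\bP\big(\max_Q|M_Q-M_Q'|>s\big)\le p,\qquad \bP(|M_Q'|>2s)\le2p,\qquad \sum_Q\E|M_Q'|^2\le C|Q_0| .
\end{equation}

\emph{Step 2: the field $u$ avoids $N$ given lines.} Assign to each $k$ a cube $Q(k)$ that maximizes $|(g_k,L^\beta F_Q)|$. Let $\cK_Q$ be the union of $\{0\}$ and the lines $\R\,(g_k,L^\beta F_Q)$ with $Q(k)=Q$. Let $Q^\circ$ be the set of $x$ in the core of $Q$ with $\dist(F_Q(x),\cK_Q)>7s/r_0$.

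On the core, $F_Q(x)=(1,y)$ with $y=(x-x_Q)/\ell$ and $|y|\le1$. Suppose $(1,y)$ is within $\epsilon\le1/10$ of a point $(a_0,a)$ of a given line. Then $|y-a/a_0|\le3\epsilon$, and $a/a_0$ depends only on the line. Each line therefore excludes a volume of at most $C(s\ell)^d=C\delta^d/N$. There are at most $N$ lines in total, so for small $\delta$,
\[
\sum_Q|Q^\circ|\ge2^{-d}|Q_0|-C\delta^d\ge2^{-d-1}|Q_0| .
\]

Consider the following event for a cube $Q$. There is exactly one jump with position in $Q^\circ$ and size $|r|\ge r_0$. The rest of the noise contributes at most $s$ to $M_Q$. Finally, $|M_{Q'}|\le r_0/8$ for all $Q'\ne Q$.

These three conditions are independent. The first has probability $\Lambda e^{-\Lambda}$, where $\Lambda=|Q^\circ|\,\pi(|r|\ge r_0)$. The second has probability at least $1-p$ by \eqref{small}. The third has probability at least $1-C|Q_0|$ by Chebyshev's inequality. On the event, $|M_Q|\ge r_0-s$ and $\dist(M_Q,\cK_Q)>6s$. The events for different $Q$ are thus disjoint. If $|Q_0|$ and $p$ are small, their union has probability at least $c_*|Q_0|$.

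By \eqref{prime}, it follows that with probability at least $c_*|Q_0|-p$ there is a cube $Q$ such that
\begin{equation}\label{event}
|M_Q'|>\tfrac34r_0,\qquad \dist(M_Q',\cK_Q)>5s,\qquad |M_{Q'}'|\le\tfrac14r_0\quad(Q'\ne Q).
\end{equation}

\emph{Step 3: the expansion $v$ cannot avoid these lines.} Consider the event that some $Q$ has $|M_Q'|>\frac34r_0$ and $\min_k|M_Q'-X_{k,Q}|>4s$. By Lemma~\ref{lem:single} and \eqref{prime}, its probability is at most
\[
16p\sum_Q\bP(|M_Q'|>\tfrac38r_0)\le Cp|Q_0| .
\]
Outside this event, \eqref{event} implies $|M_Q'-X_{k,Q}|\le4s$ for some $k$. Then $X_{k,Q}\notin\cK_Q$, so $Q(k)\ne Q$. The choice of $Q(k)$ and the last condition in \eqref{event} now give
\[
|X_{k,Q(k)}|\ge|X_{k,Q}|>\tfrac12r_0,\qquad |M_{Q(k)}'-X_{k,Q(k)}|>\tfrac14r_0>2s .
\]
For fixed $k$, the events $|X_{k,Q(k)}|>\frac12r_0$ and $|M_{Q(k)}'-X_{k,Q(k)}|>2s$ are independent. The second has probability at most $4p$, by L\'evy's inequality and \eqref{prime}. Summing over $k$ gives at most
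\[
Cp\sum_k\E|X_{k,Q(k)}|^2\le Cp\sum_Q\E|M_Q'|^2\le Cp|Q_0| .
\]
Hence $c_*|Q_0|-p\le Cp|Q_0|$, which is false for small $p$. This proves \eqref{claim}.
\end{proof}

\subsection{The upper bound for the lumped scheme}

We first realize lumping as random rounding: noise at $x$ is moved to the vertex $z$ with probability $\varphi_z(x)$. Formally, let $\Xi$ be a $\psi$-noise on the pairs $(x,z)$, with control measure $\varphi_z(x)\,dx$ for each vertex $z$. Its marginal in $x$ is a copy of $\cW$, and its marginal in $z$ is a copy of $(W_z)$. For $A\subset\overline\cD$ and continuous $f$, put
\[
\eta_A(f)=\int_{\{x\in A\}}\big(f(z)-\mathcal I_hf(x)\big)\,\Xi(dx,dz).
\]
Since $\mathcal I_hG_h=G_h$, this coupling gives $u_h=\widetilde u_h+\eta_\cD(G_h)$.

\begin{lemma}\label{lem:round}
Let $U_A=\int_{\{x\in A\}}G_h(x)\,d\Xi$. Then $\E[\eta_A(f)\mid U_A]=0$. Moreover, $\|\eta_\cD(G_h)\|_{(2)}$ is $O(h^\nu)$ if $\nu<1$, $O(h|\log h|^{1/2})$ if $\nu=1$, and $O(h)$ if $\nu>1$.
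\end{lemma}

\begin{proof}
Let $g(x)=(G_h(x),w)\mathbf 1_A(x)$ with $w\in V_h$. Differentiating the characteristic functional gives
\[
\E\big[\eta_A(f)e^{i(U_A,w)}\big]=-i\,\E\big[e^{i(U_A,w)}\big]\int_A\psi'(g(x))\sum_z\varphi_z(x)\big(f(z)-\mathcal I_hf(x)\big)\,dx=0 .
\]
This proves the first claim. By \eqref{moments} and \eqref{eig},
\[
\E\|\eta_\cD(G_h)\|^2\le h^2\int_\cD\|\nabla G_h(x)\|^2dx\lesssim h^2\sum_ky_k^{2\beta-1}\lesssim h^2\sum_{h^2\lesssim t\lesssim1\text{ dyadic}}t^{\nu-1},
\]
which gives the second.
\end{proof}

To improve on this coupling, we use that Gaussian noise hides a centered perturbation up to second order.

\begin{lemma}\label{lem:smooth}
Let $\Theta:\R^n\to V_h$ be linear. Let $U\in V_h$ be square integrable, and let $A,B\in\R^n$ have finite fourth moments, with $\E[B-A\mid U]=0$. Let $Z$ be standard Gaussian in $\R^n$ and independent of $(U,A,B)$. With $\Delta=\Theta(B-A)$,
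\[
\Wa\big(U+\Theta(Z+A),\,U+\Theta(Z+B)\big)\le\min\Big\{\|\Delta\|_{(2)},\ 2\|\Delta\|_{(4)}\max\{\|A\|_{(4)},\|B\|_{(4)}\}\Big\}.
\]
\end{lemma}

\begin{proof}
The first bound is immediate. For the second, put $A_\theta=(1-\theta)A+\theta B$ and $Y_\theta=U+\Theta(Z+A_\theta)$. The laws of $Y_\theta$ solve the continuity equation with velocity $\E[\Delta\mid Y_\theta]$. The Wasserstein length of such a curve is at most the integral of the $L^2$ norm of its velocity \cite[Theorem~8.3.1]{AGS}. With Jensen's inequality, this gives
\[
\Wa(Y_0,Y_1)\le\int_0^1\big\|\E[\Delta\mid U,Z+A_\theta]\big\|_{(2)}\,d\theta .
\]
Condition on $U$, and let primes denote a conditionally independent copy of $(A,B)$. Let $\mathsf n(y)$ and $\mathsf n'(y)$ be the standard Gaussian density at $y-A_\theta$ and at $y-A_\theta'$. Then $Z+A_\theta$ has density $\E\mathsf n$, and $\E[\Delta\mid Z+A_\theta=y]=\E[\Delta\mathsf n(y)]/\E\mathsf n(y)$. As $\E\Delta=0$, we have $\E[\Delta\mathsf n]=\frac12\E[(\Delta-\Delta')(\mathsf n-\mathsf n')]$. The Cauchy--Schwarz inequality gives
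\[
\|\E[\Delta\mathsf n]\|^2\le\E\big[\|\Delta-\Delta'\|^2(\sqrt{\mathsf n}-\sqrt{\mathsf n'})^2\big]\,\E\mathsf n .
\]
Also, $\int(\sqrt{\mathsf n}-\sqrt{\mathsf n'})^2dy=2(1-e^{-|A_\theta-A_\theta'|^2/8})\le\frac14|A_\theta-A_\theta'|^2$. Divide by $\E\mathsf n$, integrate in $y$, and average over $U$ to obtain
\[
\big\|\E[\Delta\mid U,Z+A_\theta]\big\|_{(2)}^2\le\tfrac14\E\big[\|\Delta-\Delta'\|^2|A_\theta-A_\theta'|^2\big]\le4\|\Delta\|_{(4)}^2\|A_\theta\|_{(4)}^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let the noise have index $\gamma$, and let Assumption~\ref{ass:reg} hold. Then
\[
\Wa(\widetilde u_h,u_h)\lesssim\eps_h+h\sum_{h\le\ell\le1}\ell^{\nu-1}q(\ell),\qquad
q(\ell)=\begin{cases}\min\{1,h\ell^{-1-d/\gamma}\},&\gamma>0,\\ (h/\ell)^{c\ell^d},&\gamma=0,\end{cases}
\]
for some constant $c>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a conditionally Gaussian part of the noise.} If $\gamma=2$, put $\Phi(s)=\sigma^2s/2$. If $\gamma<2$, put $\Phi(s)=c'\int_0^{v_0}(1-e^{-sv})v^{-1-\gamma/2}dv$. In the latter case, $-\Phi(\theta^2/2)$ is a characteristic exponent whose L\'evy density is a constant multiple of
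\[
c'\int_0^{v_0}v^{-(3+\gamma)/2}e^{-r^2/(2v)}dv\lesssim c'|r|^{-1-\gamma}e^{-r^2/(4v_0)} .
\]
For small $v_0$ and $c'$, this density is at most $\frac12d\pi/dr$. In both cases, a $(\psi/2)$-noise with control $\mu$ is therefore the sum of two independent noises, one of which has exponent $-\Phi(\theta^2/2)$. Call this one $\cS$.

Let $V$ be the random measure with $\E e^{-\int f\,dV}=e^{-\int\Phi(f)\,d\mu}$. It is independent on disjoint sets, and we can realize $\cS$, given $V$, as Gaussian white noise with control $V$. For $s\ge1$, we have $\Phi(s)\gtrsim s^{\gamma/2}$ if $\gamma>0$, and $\Phi(s)\gtrsim\log(1+s)$ if $\gamma=0$.

Suppose that $\mu(B)\gtrsim\ell^d$, and write $t=h/\ell\le1$. Then $V(B)>0$ almost surely, and
\begin{equation}\label{neg}
\E\min\{1,t^2/V(B)\}\lesssim q(\ell)^2 .
\end{equation}
For $\gamma>0$, this follows from $\E V(B)^{-1}=\int_0^\infty e^{-\mu(B)\Phi(s)}ds\lesssim\ell^{-2d/\gamma}$. For $\gamma=0$, the left side is at most $t+\bP(V(B)<t)\le t+e^{1-\mu(B)\Phi(1/t)}$.

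Next, $\E[e^{-sV(B)}\int_Bf\,dV]=\Phi'(s)e^{-\mu(B)\Phi(s)}\int_Bf\,d\mu$. So the normalized measure $\overline V_B=V|_B/V(B)$ satisfies
\begin{equation}\label{exch}
\E\Big[\int f\,d\overline V_B\ \Big|\ V(B)\Big]=\frac1{\mu(B)}\int_Bf\,d\mu .
\end{equation}

Split the noise into two independent $(\psi/2)$-noises, and lump one half at a time. While one half is being lumped, the other has control $\mu=dx$ or $\mu=\mu_h$. Of that other half, we keep only $\cS$ and discard the independent remainder. It therefore suffices to bound
\[
\Wa\big(U+R,\ U+R+\eta_\cD(G_h)\big),\qquad U=\int G_h(x)\,d\Xi,\qquad R=\int G_h\,d\cS,
\]
for $\mu\in\{dx,\mu_h\}$. From now on, $\Xi$ is a $(\psi/2)$-noise independent of $(V,\cS)$. Lemma~\ref{lem:round} applies to it as well.

\emph{Step 2: cells and polynomial approximation.} The convex set $\overline\cD$ is a bi-Lipschitz image of the unit cube. Let $\cQ_j$ be the partition of $\overline\cD$ into images of the dyadic cubes of side $\ell=2^{-j}$, with boundaries assigned so that the partitions are nested. For $Q\in\cQ_j$, the image of the concentric cube of side $\ell/8$ contains a ball $B_Q$ of radius $\asymp\ell$. The balls of $Q$ and of its $2^d$ children are disjoint. Let $J$ be the largest integer with $2^{-J}\ge C_0h$, where $C_0$ is a large constant. We only use levels $j\le J$.

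Let $Q^*$ be the intersection of $\overline\cD$ with a ball of radius $C\ell$ concentric with $B_Q$, large enough to contain all simplices meeting $Q$. These sets are convex and have bounded overlap on each level. Let $P_Q$ be the best $L^2(Q^*)$ approximation of $G_h$ by $V_h$-valued polynomials of degree less than $m$, and put $\omega_Q^2=\int_{Q^*}\|G_h-P_Q\|^2dx$. Apply the Bramble--Hilbert lemma \cite[Lemma~4.3.8]{BS} to each $e_i$. With Assumption~\ref{ass:reg} and Lemma~\ref{lem:kernel}, this gives
\begin{equation}\label{omega}
\sum_{Q\in\cQ_j}\omega_Q^2\lesssim\eps_h^2+\sum_i\lambda_i^{-2\beta}\min\{1,(\ell^2\lambda_i)^m\}\lesssim\eps_h^2+\ell^{2\nu}.
\end{equation}
On each simplex, $G_h-P_Q$ is a polynomial of degree less than $m$. Equivalence of norms therefore yields
\begin{equation}\label{nodal}
\int_Q\|G_h-P_Q\|^2d\mu+\E\|\eta_Q(G_h-P_Q)\|^2\lesssim\omega_Q^2 .
\end{equation}

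\emph{Step 3: matching the moments of the rounding error.} Let $p_1,\dots,p_n$ be the monomials of degree less than $m$, and choose $n$ unisolvent points in the open unit ball. By continuity, there are small disjoint balls around these points with the following property. For any probability measures $\vartheta_k$ carried by them, the matrix $(\int p_i\,d\vartheta_k)$ has a uniformly bounded inverse.

Translate and scale this configuration to $B_Q$. This gives balls $B_{Q,k}$ and monomials $p_{Q,i}$ with $|\nabla p_{Q,i}|\lesssim1/\ell$ on $Q^*$. If $C_0$ is large, then $\mu(B_{Q,k})\asymp\ell^d$. There is a unique signed measure
\[
\Gamma_Q=\sum_{k=1}^nc_{Q,k}\overline V_{B_{Q,k}}\quad\text{with}\quad\Gamma_Q(p)=\eta_Q(p)\ \text{ for all polynomials $p$ of degree less than $m$.}
\]
Given $V$, the vector $c_Q$ is a linear function of $(\eta_Q(p_{Q,i}))_i$, with uniformly bounded coefficients. The integrand defining $\eta_Q(p_{Q,i})$ is $O(t)$, where $t=h/\ell$. By Lemma~\ref{lem:round} and the formulas \eqref{moments} for $\psi/2$,
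\begin{equation}\label{coef}
\E[c_Q\mid V,U_Q]=0,\qquad \E[|c_Q|^2\mid V]\lesssim t^2\ell^d,\qquad \E[|c_Q|^4\mid V]\lesssim t^4\ell^d .
\end{equation}
The first identity also holds with $U_Q$ replaced by the variable $U_{\widehat Q}$ of the parent cell $\widehat Q$, because $U_{\widehat Q}-U_Q$ is independent of $(V,U_Q,c_Q)$. We now interpolate between the two fields of Step 1:
\[
Y_{-1}=U+R,\qquad Y_j=U+R+\sum_{Q\in\cQ_j}\Gamma_Q(G_h)\quad(0\le j\le J),\qquad Y_{J+1}=U+R+\eta_\cD(G_h).
\]

\emph{Step 4: passing from one level to the next.} Let $0\le j<J$, and condition on $V$. Both $Y_j$ and $Y_{j+1}$ are sums over $Q\in\cQ_j$ of independent centered terms. With $R_Q=\int_QG_h\,d\cS$, these terms are
\begin{equation}\label{pair}
U_Q+R_Q+\Gamma_Q(G_h)\qquad\text{and}\qquad U_Q+R_Q+\sum_{Q'}\Gamma_{Q'}(G_h),
\end{equation}
where $Q'$ runs over the children of $Q$. List the disjoint balls $B_{Q,k}$ and $B_{Q',k}$ as $B_1,\dots,B_{n'}$, where $n'=(1+2^d)n$. Put
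\[
Z_i=\frac{\cS(B_i)}{V(B_i)^{1/2}},\qquad \Theta y=\sum_i\frac{y_i}{V(B_i)^{1/2}}\int_{B_i}G_h\,dV .
\]
Then $Z$ is standard Gaussian, and $R_Q-\Theta Z$ is independent of $(Z,\Xi)$, so it can be discarded. A measure $\Gamma=\sum_ic_i\overline V_{B_i}$ satisfies $\Gamma(G_h)=\Theta y$ with $y_i=c_i/V(B_i)^{1/2}$. Thus Lemma~\ref{lem:smooth} applies to \eqref{pair}.

Since $\eta_Q=\sum_{Q'}\eta_{Q'}$, the measure $\sum_{Q'}\Gamma_{Q'}-\Gamma_Q$ annihilates $P_Q$. The difference $\Delta$ of the two terms in \eqref{pair} therefore satisfies
\[
\|\Delta\|\lesssim\Big(|c_Q|+\sum_{Q'}|c_{Q'}|\Big)\sum_i\rho_i,\qquad \rho_i^2=\int\|G_h-P_Q\|^2\,d\overline V_{B_i}.
\]
By Lemma~\ref{lem:smooth} and \eqref{coef}, the squared conditional Wasserstein distance between the terms in \eqref{pair} is at most a constant times
\[
t^2\ell^d\sum_{i,i'}\rho_i^2\min\{1,t^2/V(B_{i'})\}.
\]
The balls are disjoint, so \eqref{exch} and \eqref{nodal} give $\E[\rho_i^2\mid V(B_1),\dots,V(B_{n'})]\lesssim\ell^{-d}\omega_Q^2$. By \eqref{neg}, the last display has expectation $\lesssim t^2q(\ell)^2\omega_Q^2$. Summing over $Q$ and using \eqref{omega}, we obtain
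\begin{equation}\label{level}
\Wa(Y_j,Y_{j+1})\lesssim\frac h\ell\,q(\ell)\,(\ell^\nu+\eps_h).
\end{equation}

\emph{Step 5: the first and last levels.} Apply the same argument on the single cell $\overline\cD$, comparing the zero measure with $\Gamma_{\overline\cD}$ and using the zero polynomial in place of $P_Q$. Since $\int\|G_h\|^2d\mu\lesssim1$, it gives $\Wa(Y_{-1},Y_0)\lesssim hq(1)$.

At the last level,
\[
Y_{J+1}-Y_J=\sum_{Q\in\cQ_J}(\eta_Q-\Gamma_Q)(G_h-P_Q).
\]
Given $V$, the terms are independent and centered. By \eqref{exch}, \eqref{nodal} and \eqref{coef}, each has second moment $\lesssim\omega_Q^2$. As $2^{-J}\asymp h$, \eqref{omega} gives $\Wa(Y_J,Y_{J+1})\lesssim\eps_h$. Adding these two bounds to the sum of \eqref{level} over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}]
\emph{Upper bounds.} Theorem~\ref{thm:bench} and Lemma~\ref{lem:round} give the upper bounds in (i) and (ii). For (iii), we evaluate the sum in Proposition~\ref{prop:upper}. If $\gamma>0$, put $\ell_*=h^{\gamma/(d+\gamma)}$. Since $\nu>1$,
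\[
h\sum_{h\le\ell\le1}\ell^{\nu-1}q(\ell)\lesssim h\ell_*^{\nu-1}+h^2\sum_{\ell_*<\ell\le1}\ell^{\nu-2-d/\gamma}.
\]
This is of order $h\ell_*^{\nu-1}=h^{(d+\gamma\nu)/(d+\gamma)}$, $h^2|\log h|$ or $h^2$, according as $\nu$ is below, at or above $2+d/\gamma$.

If $\gamma=0$, the scales $\ell\le\sqrt h$ contribute $O(h^{(\nu+1)/2})$. The others contribute at most
\[
h\sum_\ell\ell^{\nu-1}e^{-c\ell^d|\log h|/2}\lesssim h|\log h|^{-(\nu-1)/d}.
\]
In each case, $\eps_h$ is at most a constant times the stated rate.

\emph{Lower bounds.} We have $\Wa(u,u_h)\ge\mathfrak d_{N_h}(u)$ and $N_h^{-1/d}\asymp h$, so we apply Theorem~\ref{thm:lower} with $N=N_h$. Every noise satisfies $\Psi(t)\le t^{-2}$. Hence $\mathcal L_N$ contains all $\ell$ with $Ch\le\ell\le ch^{2/(d+2)}$. This gives the lower bounds in (i) and the general lower bound in (ii).

For $t\le1$, we have $\Psi(t)\lesssim t^{-\gamma}$ for index $\gamma>0$, $\Psi(t)\lesssim\log(e/t)$ for index $0$, and $\Psi(t)\lesssim1$ for compound Poisson noise. So $\mathcal L_N$ contains a scale of order $h^{\gamma/(d+\gamma)}$, $|\log h|^{-1/d}$ or $1$, respectively. Each such scale gives $\mathfrak d_{N_h}(u)\gtrsim h\ell^{\nu-1}$. The remaining lower bound $h^2$ follows from Theorem~\ref{thm:bench}.

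In the cases of Corollary~\ref{cor:opt}, the matching lower bound was proved for $\mathfrak d_{N_h}(u)$ itself. This proves the corollary.
\end{proof}

\section{Discussion}\label{sec:discussion}

For $1\le\nu<2+d/2$, the conclusion of \cite{ABS} that lumping preserves the convergence rate extends from the covariance to the Wasserstein distance only for Gaussian noise. In the cases of Corollary~\ref{cor:opt}, no change of mesh, weights, basis or nodal distributions improves the order. A faster method must use dependent coefficients, as the exact load does.

The loss concerns the approximation of whole sample paths, and a fixed smooth functional does not detect it. Let $\nu>1$, and let $F:L^2(\cD)\to\R$ have bounded first and second derivatives. Taylor's formula and Lemma~\ref{lem:round} give $|\E F(u_h)-\E F(\widetilde u_h)|\lesssim h^2$, and hence $|\E F(u_h)-\E F(u)|\lesssim\eps_h$. In this weaker sense, the expectation expressed in \cite{B14} is correct.

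Three questions remain open. At $\nu=2+d/\gamma$, our bounds differ by a logarithmic factor. For $\nu>2+d/\gamma$, the lumped scheme is order-optimal among $V_h$-valued fields, but we do not know whether other independent expansions attain the smaller lower bound of Theorem~\ref{thm:lower}. Finally, we have not treated the surfaces and metric graphs considered in \cite{ABS}.

\end{document}
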